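# Sharp sub-polynomial rates for causal mediation with a post-treatment confounder when the truth is drawn from an enriched Dirichlet process normal mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Daniels (2026) estimate natural direct and indirect effects (NDE and NIE) by combining a Gaussian copula for a post-treatment confounder, an enriched Dirichlet process mixture (EDPM) of normal regressions, and a one-step posterior correction aimed at root-$n$ inference. We determine how accurate any procedure can be when the true law is itself drawn from the untruncated EDPM prior and the copula correlation $\rho\in(-1,1)$ is known. For the conjugate base measure with the inverse-gamma shapes of their supplement, and any fixed number of covariates, the optimal error in probability is
$$\exp\{-(\log n)^{2/3+o(1)}\}.$$
The uncorrected posterior attains this rate, and it estimates the total effect at rate $n^{-1/2+o(1)}$. Hence, for any correction, the laws at which a root-$n$ Bernstein–von Mises theorem holds for the NDE or NIE have prior probability zero. For an ordinary Dirichlet process mixture with the same base measure, the exponent $2/3$ becomes $5/6$. Adding one heavy-tailed cluster to either prior restores the rate $n^{-1/2+o(1)}$ at laws drawn from the modified prior.

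## 1 Introduction

Mediation analysis asks how much of the effect of a treatment $Z$ on an outcome $Y$ passes through a mediator $M$. The question is harder when a variable $V$ responds to treatment and then influences both $M$ and $Y$. In the Rural LITE weight-management trial, for example, early weight change plays this role for attendance and final weight change. The NDE and NIE then depend on the joint law of the two potential values of $V$, which is never observed.

Hong et al. (2023) specify that joint law through a Gaussian copula. Bae et al. (2024) combine the copula with an EDPM (Wade et al., 2014) for the observed variables. Zhang and Daniels (2026) add the posterior correction of Yiu et al. (2025), and state a root-$n$ Bernstein–von Mises (BvM) theorem under high-level conditions on the posterior.

This paper asks how widely that conclusion can hold, for their correction or any other. We draw the true law from the prior, so the model is correctly specified and the density can be estimated at nearly the parametric rate. For normal kernels with a conjugate base measure (Assumption 1) and known $|\rho|<1$, we prove three results.

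1. No estimator of the NDE or NIE has error smaller than $\exp\{-(\log n)^{\gamma+o(1)}\}$, where $\gamma<1$ is explicit. This holds even when the entire law of the mediator, confounders and treatment is known. For the shape parameters of Zhang and Daniels, $\gamma=2/3$.
2. The uncorrected posterior attains this bound, so no correction can improve $\gamma$.
3. After one heavy-tailed cluster is added to the prior, the posterior attains $n^{-1/2+o(1)}$ at laws drawn from the new prior.

The cause is a failure of mediator overlap that the prior and the copula produce together. Informally, about $D^2$ nested clusters have weight at least $e^{-O(D)}$, and the widest gives $V$ a standard deviation of order $D$. Thus $V$, and through its regression slope also $M$, reaches size $D^{3/2}$ with probability $e^{-O(D)}$. At comparable cost, the copula pairs such a control-arm mediator with an ordinary treated-arm confounder. In the treated arm, this pair requires a large mediator residual. Beyond $|M|\approx\log n$, such residuals come from clusters absent from the sample, whose outcome regressions cannot be learned. Solving $D^{3/2}=\log n$ gives the exponent $2/3$.

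That weak overlap can prevent root-$n$ estimation is due to Khan and Tamer (2010). Ma and Wang (2020) and Dorn (2025) develop inference when the weights have a finite moment of some order above one. Mou et al. (2023) give instance-dependent bounds for kernel regression classes without overlap. These works take the degree of overlap as given. We derive it from the prior, and find that the relevant weight almost surely has no finite moment of order above one.

Marginal tails of Dirichlet processes and their mixtures were studied by Doss and Sellke (1982) and Li et al. (2019). Our problem turns on the gaps that a multivariate mixture leaves within its marginal ranges. Evaluating a procedure at truths drawn from the prior follows Cox (1993) and Freedman (1999), who studied coverage for infinite-dimensional parameters in Gaussian models. Robins and Ritov (1997) prove worst-case impossibility results in the absence of smoothness, whereas our laws are smooth and typical under the prior. We are not aware of an earlier determination of the optimal rate for a mediation effect under either mixture prior.

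Section 2 defines the estimands and priors, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the supplementary material.

## 2 Causal Estimands and Modeling Framework

### 2.1 Causal Estimands

A full record is $(Y,M,V,Z,C)$, with $Y,M,V$ real and $Z$ binary. The baseline vector $C$ has $p_1\ge0$ binary and $p_2\ge0$ continuous coordinates. Write $X=(M,V,C)$. For a law $P$, let $p(x,z)$ be the density of $(X,Z)$, and put
$$e_z(c)=P(Z=z\mid C=c),\qquad \mu(x)=E_P[Y\mid X=x,Z=1].$$
Let $P^z$ denote $P$ reweighted by $1\{Z=z\}/e_z(C)$.

Fix $\rho\in(-1,1)$. Define the cross-world law $Q$ of $(M_0,V_1,C)$ by three draws:

1. Draw $C$ from its marginal law $P_C$.
2. Draw $(V_0,V_1)$ with margins $P(V\in\cdot\mid Z=z,C)$, $z=0,1$, and Gaussian copula with correlation $\rho$.
3. Draw $M_0$ from $P(M\in\cdot\mid V=V_0,Z=0,C)$.

Under Assumptions 1–4 of Zhang and Daniels (2026), the means $\chi_{zz'}=E[Y_{z,M_{z'}}]$ are identified as
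$$\chi_{10}(P)=\int\mu\,dQ,\qquad \chi_{zz}(P)=\int y\,dP^z .$$
We take these formulas as definitions, and set
$$\mathrm{NDE}=\chi_{10}-\chi_{00},\qquad \mathrm{NIE}=\chi_{11}-\chi_{10},\qquad \mathrm{ATE}=\chi_{11}-\chi_{00}.$$
When $\rho=0$, $\chi_{10}$ is also the interventional mean of VanderWeele et al. (2014). Finally, let $q$ be the density of $Q$, and define the weight
$$W(x)=q(x)/p(x,1),$$
so that $\chi_{10}=E_P[Z\,W(X)\mu(X)]$.

### 2.2 Bayesian Nonparametric Priors

Both priors generate mixtures
$$P=\sum_{k,j}w_{kj}P_{kj},\qquad w_{kj}=\omega_k\,\omega_{j|k}.$$
The outer weights are $\omega_k=\omega_k'\prod_{h<k}(1-\omega_h')$, with independent $\omega'_k\sim\mathrm{Beta}(1,\alpha^\theta)$. In the **EDPM**, the inner weights $(\omega_{j|k})_{j\ge1}$ are generated in the same way with concentration $\alpha^\psi$, independently over $k$. In the ordinary Dirichlet process mixture (**DPM**), only $j=1$ occurs and $\omega_{1|k}=1$. The concentrations may be fixed or have any prior on $(0,\infty)^2$.

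Under $P_{kj}$, the treatment and covariates are independent Bernoulli or normal variables. The variables $V$, $M$ and $Y$ follow normal linear regressions on $(1,Z,C)$, $(1,V,Z,C)$ and $(1,M,V,Z,C)$, respectively. The $Y$ and $M$ regressions are indexed by $k$, and all other parameters by $(k,j)$. We call the coefficient vector and standard deviation $(\beta,\sigma)$ of one normal factor a *block*.

**Assumption 1 (Base measure).** Blocks, Bernoulli probabilities and weights are independent, with the same base measure in every cluster.

(a) In each block, $\sigma^2$ is inverse-gamma and $\beta=\beta_0+\sigma\xi$, where $\xi$ is a nondegenerate centered normal vector independent of $\sigma$.

(b) The inverse-gamma shape is $a\ge1/2$ for $Y,M,V$, and $a_c\ge2a$ for the continuous covariates. The other hyperparameters are fixed and arbitrary, and may differ between variables.

(c) The Bernoulli probabilities are uniform on $(0,1)$. Alternatively, the treatment probabilities may all equal $1/2$, which gives a randomized trial.

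Section B of the supplement of Zhang and Daniels uses this conjugate family with $a=1$ and $a_c=2$. The common inner concentration follows their Section 2.5.

### 2.3 Observed Data

**Assumption 2 (Missingness).** The variables $(M,Z,C)$ are always observed. The variables $Y$ and $V$ may be missing, through a fixed mechanism that depends only on $(M,Z,C)$. The conditional probability of a complete record is bounded away from zero.

Complete data are a special case. Write $\Pi$ for the prior. Write $\mathbb P$ for the joint law obtained by drawing $P\sim\Pi$ and then $n$ independent observed records from $P$.

## 3 Main Theoretical Results

Define
$$
\gamma=\frac{a+1}{a+2}\quad\text{for the EDPM},\qquad
\gamma=1-\frac1{(a+1)(2a+1)}\quad\text{for the DPM}.
$$
At $a=1$, these equal $2/3$ and $5/6$. Throughout, $T$ is any one of $\chi_{10}$, NDE and NIE. Estimators may be randomized, and may use $\Pi$ and $\rho$.

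### 3.1 A Lower Bound for All Estimators

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold for every $\epsilon>0$, even if the estimator is given the law of $(M,V,Z,C)$.*

*(a) For the EDPM and the DPM,*
$$\sup_{\hat T_n}\ \mathbb P\Big(|\hat T_n-T(P)|\le \exp\{-(\log n)^{\gamma+\epsilon}\}\Big)\longrightarrow0 .$$

*(b) Suppose instead that $P$ is drawn from the EDPM with fixed concentrations, truncated at $K_n$ outer and $J_n$ inner clusters by setting the last stick variables to one. If $\liminf_n\min(K_n,J_n)/\log n>0$, the supremum in (a) is at most*
$$\frac{\alpha^\theta\log n}{K_n}+o(1).$$

The approximate truncation bound of Burns and Daniels (2023) is small only when $K_n>\alpha^\theta\log n$ and $J_n>\alpha^\psi\log n$. In that regime, part (b) is informative as soon as $K_n$ exceeds $\alpha^\theta\log n$ by a constant factor.

**Corollary 3.2.** *Under Assumptions 1 and 2, for either untruncated prior:*

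*(a) For every sequence of estimators, the set of laws $P$ at which $\hat T_n-T(P)=O_P(n^{-r})$ for some $r>0$ has $\Pi$-probability zero.*

*(b) For $\Pi$-almost every $P$, we have $E_P[Z\,W(X)^r]=\infty$ for all $r>1$.*

A draw from a corrected posterior is a randomized estimator, and a root-$n$ BvM theorem makes it root-$n$ consistent. The conclusion of Theorem 4.3 of Zhang and Daniels for $\chi_{10}$ can therefore hold only on a $\Pi$-null set. The same is true for every other choice of influence function, fitted prior, data-dependent hyperparameters or truncation rule. Proofs of both results are in Section B.

**Remark 3.1.** The weight $W$ multiplies the outcome residual in Step 3 of the cross-world influence function derivation of Zhang and Daniels (their Section D). Their Step 4 replaces it by $1/e_1(C)$. That replacement requires $M_0$ and $M_1$ to have the same law given $(V_1,C)$, which their identification assumptions do not imply. Their positivity conditions concern treatment and missingness, and do not control $W$. Our proofs do not use an influence function.

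### 3.2 Optimality of the Uncorrected Posterior

**Theorem 3.3.** *Under Assumptions 1 and 2, let $\Pi$ be either untruncated prior, and let $P'$ be a draw from its posterior. For every $\epsilon>0$,*
$$\mathbb P\Big(|T(P')-T(P)|>\exp\{-(\log n)^{\gamma-\epsilon}\}\Big)\to0,$$
$$\mathbb P\Big(|\mathrm{ATE}(P')-\mathrm{ATE}(P)|>n^{-1/2+\epsilon}\Big)\to0.$$

The proof is in Section C. The same bounds follow for posterior medians. Together, Theorems 3.1 and 3.3 identify $\gamma$ exactly. It does not depend on $\rho$, the concentrations, the number of covariates or the missingness mechanism.

### 3.3 A Prior That Restores Overlap

Let $g(t)\propto\exp(-|t|^{1/3})$ be a density on $\mathbb R$. Define an extra cluster $P_\circ$ in which $Z$ and the coordinates of $X$ are independent. The binary variables are fair coins, and the continuous ones have density $g$. The outcome follows a normal regression with its own block. Let $\Pi^\dagger$ be the law of
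$$(1-\omega_\circ)P+\omega_\circ P_\circ,$$
where $P\sim\Pi$, $\omega_\circ\sim\mathrm{Unif}(0,1)$ and the new block are independent.

**Theorem 3.4.** *Under Assumptions 1 and 2, the weight $W$ is bounded for $\Pi^\dagger$-almost every law. If the truth $P$ is drawn from $\Pi^\dagger$ and $P'$ from the corresponding posterior, then for every $\epsilon>0$,*
$$\mathbb P\big(|T(P')-T(P)|>n^{-1/2+\epsilon}\big)\to0.$$

The construction borrows the idea of a defensive mixture from importance sampling (Hesterberg, 1995). The proof is in Section D.

## 4 Discussion

An analyst who adopts one of the priors of Section 2.2, together with the Gaussian copula, assigns probability zero to polynomial-rate estimation of the natural effects. Post-processing cannot change this, since the lower bound covers all estimators. Increasing the inverse-gamma shapes moves $\gamma$ toward one but never gives a polynomial rate.

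The results concern laws drawn from a prior. They do not exclude root-$n$ inference on a prior-null family, such as the finite normal mixtures, and they do not cover a truth drawn at a fixed truncation level. Each prior is assessed on its own draws. Thus the exponents $5/6$ and $2/3$ do not rank the two posteriors at a common truth. Likewise, Theorem 3.4 changes which laws are considered typical, and its posterior remains subject to Theorem 3.1 when the truth comes from $\Pi$.

All statements are asymptotic, and we make no claim about the size of the effect in the Rural LITE sample. We have not determined the lower-order terms in the exponent or treated $\rho=\pm1$. Whether a corrected posterior satisfies an exact BvM theorem for $\Pi^\dagger$-almost every law is also left open.

---

# Supplementary material

## A Notation and Envelope Bounds

Put $L=\log n$. Let $|\cdot|$ be the maximum norm and $\|\cdot\|$ the Euclidean norm. Set
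$$(\nu,\delta)=\Big(2,\frac1{2a}\Big)\ \text{for the EDPM},\qquad(\nu,\delta)=\Big(1,\frac1{2a+1}\Big)\ \text{for the DPM}.$$
In both cases $\delta\le1$, and
$$\gamma=\lambda\Big(\frac12+\delta\Big),\qquad\text{where }\ \lambda=\frac{2a}{a+\nu}. \tag{1}$$

Until the proof of Theorem 3.3 we condition on the concentrations. Almost sure statements and limits of probabilities then extend to random concentrations by integration.

The letter $\kappa\ge1$ denotes a deterministic constant, and $A\ge1$ an almost surely finite function of the prior draw. Both may change from line to line and depend on fixed exponents such as $\eta$. Neither depends on $n,k,j,x$ or on the scales $B,D,R$ below. The symbols $\lesssim,\gtrsim,\asymp$ hide deterministic constants.

For cluster $(k,j)$, write $\ell=k+j$, and use the following notation:

- $\sigma_k$, $s_{kj}$ and $t_{kji}$ are the standard deviations of the blocks for $M$, $V$ and the $i$th continuous covariate.
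- $b_k$ is the coefficient of $V$ in the mediator regression.
- $f_{kj}(x,z)$ is the density of $(X,Z)$, and $\mu_k(x)$ is the outcome mean at $Z=1$.

A block with response $y$ and regressor vector $h$ has standardized residual
$$\zeta=\frac{y-\beta^\top h}{\sigma}=\frac{y-\beta_0^\top h}{\sigma}-\xi^\top h. \tag{2}$$
Let $\zeta_{kj}(x,z)$ be the vector of residuals of all blocks other than the outcome block. A block of shape $s$ satisfies $\Pi(\sigma\ge u)\asymp u^{-2s}$ for $u\ge1$.

**Lemma A.1 (Envelopes).** *For each $\eta>0$, the following hold almost surely.*

*(i) Every block of cluster $(k,j)$ satisfies $\sigma^{-1}+|\xi|\le A\log\ell$ and $\sigma\le A\ell^\kappa$. Every Bernoulli probability and its complement are at least $(A\ell^\kappa)^{-1}$. In particular, $\zeta_{kj}(\cdot,z)$ is $(A\log\ell)$-Lipschitz and $|\zeta_{kj}(0,z)|\le A\log\ell$.*

*(ii) We have $A^{-1}e^{-\kappa\ell}\le w_{kj}\le Ae^{-\ell/\kappa}$, and*
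$$e^{-A\ell-\|\zeta_{kj}(x,z)\|^2/2}\le w_{kj}f_{kj}(x,z)\le Ae^{-\ell/\kappa-\|\zeta_{kj}(x,z)\|^2/2}. \tag{3}$$

*(iii) With $\bar u=\max(1,u)$,*
$$H_{kj}:=(\bar\sigma_k\bar s_{kj})^{2a}\prod_i\bar t_{kji}^{\,2a_c}\le A\ell^{\nu+\eta}.$$

*(iv) The variables $Y$, $X$ and $1/e_z(C)$ have all moments under $P$, $P^0$ and $P^1$, and $X$ has all moments under $Q$. For every event $E$, possibly involving the cluster label,*
$$P^z(E)\le A\,P(E)^{1/2}. \tag{4}$$

*(v) We have $|\mu(x)|\le A(1+|x|)^\kappa$, with $\kappa$ independent of the concentrations. The functions $p(x,1)$ and $p(x,1)\mu(x)$ are $A$-Lipschitz in the continuous coordinates.*

*Parts (i) and (ii) and inequality (4) hold with the same $A$ for all truncations of the draw.*

*Proof.* (i) The variables $\sigma^{-2}$ and $\|\xi\|^2$ have exponential moments. The variable $\sigma$ and the reciprocals of the Bernoulli probabilities and their complements have moments of some positive order. Apply Borel–Cantelli over $(k,j)$. The last sentence follows from (2).

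(ii) The variable $-\log w_{kj}$ is a sum of at most $\ell$ independent terms. Each term has one of four laws, all with an exponential moment. Chernoff's inequality gives $\Pi(w_{kj}<e^{-\kappa\ell})\le e^{-\ell}$ for large $\kappa$. Also,
$$w_{kj}\le\bar w_{kj}:=\prod_{h<k}(1-\omega'_h)\prod_{h<j}(1-\omega'_{h|k}),$$
and $E\bar w_{kj}$ decreases geometrically in $\ell$. Markov's inequality and Borel–Cantelli give both weight bounds. A retained truncated weight lies between $w_{kj}$ and $\bar w_{kj}$, so it obeys the same bounds. Combining them with (i) gives (3).

(iii) We have $EH_{kj}^r<\infty$ for $r<1$. At most $2^{h\nu}$ clusters have $\ell\le2^h$, so
$$\Pi\Big(\max_{\ell\le2^h}H_{kj}>2^{h(\nu+\eta)}\Big)\lesssim2^{h\{\nu-r(\nu+\eta)\}}.$$
This is summable in $h$ when $r$ is close to one.

(iv) Each moment of $(Y,X)$ under $P_{kj}$ is at most $A\ell^\kappa$, which is summable against $w_{kj}$. The propensity $e_z(c)$ is the average of $P_{kj}(Z=z)$ over the label given $C=c$. Jensen's inequality therefore gives
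$$E_P[e_z(C)^{-r}]\le\sum_{k,j}w_{kj}P_{kj}(Z=z)^{-r}\le A\qquad(r>0).$$
Cauchy–Schwarz gives (4) and the moments under $P^z$. Under $Q$, the pair $(V,C)$ has its $P^1$ law and $(M,C)$ has its $P^0$ law.

(v) By (i), $|\mu_k(x)|\le Ak^\kappa(1+|x|)$. Cluster $(1,1)$ gives $p(x,1)\ge e^{-A(1+|x|^2)}$. By (3), for a large enough random constant $A'$, the clusters with $\ell>A'(1+|x|^2)$ contribute at most one in absolute value to
$$\mu(x)=\sum_{k,j}\frac{w_{kj}f_{kj}(x,1)}{p(x,1)}\,\mu_k(x).$$
The other clusters contribute at most $A(1+|x|)^\kappa$.

Solving (2) successively for $c,v,m$ gives $|x|\le A\ell^\kappa(1+|\zeta_{kj}(x,1)|)$. Since $f_{kj}$ contains the factor $e^{-\|\zeta_{kj}\|^2/2}$, the gradients of $f_{kj}$ and $f_{kj}\mu_k$ are bounded by $A\ell^\kappa$. Sum against $w_{kj}$. ∎

In particular, all the estimands are almost surely finite.

## B Proof of the Lower Bound

A *box* is a set $\mathcal B=I_M\times I_V\times\{c:|c|\le1\}$, where $I_M$ and $I_V$ are intervals of length one. We will find a box that has substantial mass under $Q$ but is governed by unsampled clusters.

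### B.1 Cross-World Mass of a Box

**Lemma B.1.** *Fix $\eta>0$ and put $D=\lceil R^{\lambda+\eta}\rceil$. With probability tending to one as $R\to\infty$, every box with $I_M,I_V\subset[-R,R]$ satisfies $Q(\mathcal B)\ge e^{-AD}$. This also holds for the EDPM truncated at levels at least $D$.*

*Proof.* **Step 1 (Marginal probabilities).** Consider the clusters with $k\le D$ and $j\le D^{\nu-1}$. With probability tending to one, at least $D^\nu/\kappa$ of them have $|b_k|\ge1$. The $s_{kj}$ are independent of each other and of the slopes, and
$$D^\nu\,\Pi(s_{kj}\ge R/\sqrt D)\gtrsim\min(D^\nu,D^{\nu+a}R^{-2a})\to\infty .$$
So, with probability tending to one, some such cluster has both $|b_k|\ge1$ and $s_{kj}\ge R/\sqrt D$.

Within this cluster, condition on $(Z,C)=(z,c)$ with $|c|\le1$. Then $V$ and $M$ are normal, with standard deviations $s_{kj}$ and $(\sigma_k^2+b_k^2s_{kj}^2)^{1/2}$. Both lie in $[R/\sqrt D,AD^\kappa]$. By Lemma A.1(i), both means are within $A\log D$ standard deviations of zero. Each variable therefore gives probability at least $e^{-AD}$ to every unit interval in $[-R,R]$.

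By Lemma A.1(i) and (ii), the density of $(Z,C)$ is at most $A$, and this cluster contributes at least $e^{-AD}$ to it when $|c|\le1$. Hence, for all such $c$,
$$P(V\in I_V\mid Z=1,c)\ge e^{-AD},\qquad P(M\in I_M\mid Z=0,c)\ge e^{-AD}. \tag{5}$$

**Step 2 (The copula).** We use a weak form of the reverse hypercontractive inequality of Borell (1982), which has a direct proof. The logarithm of the copula density $c_\rho$ is quadratic in the normal scores, so $\iint c_\rho^{-s}<\infty$ for some $s>0$. Put $r=1+1/s$. For $h_0,h_1:(0,1)\to[0,1]$, Hölder's inequality gives
$$\int h_0\int h_1\le\Big(\iint h_0(u_0)h_1(u_1)c_\rho(u_0,u_1)\,du_0\,du_1\Big)^{1/r}\Big(\iint c_\rho^{-s}\Big)^{1-1/r}.$$

Let $F_z$ be the distribution function of $V$ given $(z,c)$, and take
$$h_1(u)=1\{F_1^{-1}(u)\in I_V\},\qquad h_0(u)=P(M\in I_M\mid V=F_0^{-1}(u),Z=0,c).$$
The first double integral is then $Q(\mathcal B\mid C=c)$, which is at least $e^{-AD}$ by (5). Finally, $P(|C|\le1)\ge1/A$. ∎

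### B.2 A Box Governed by Unsampled Clusters

Define
$$p_k(x)=\sum_jw_{kj}f_{kj}(x,1),\qquad\Lambda_k(x)=p_k(x)/p(x,1).$$
Fix $\tau>\alpha^\theta$ and let $k_0=\lceil\tau L\rceil$. The variables $-\log(1-\omega_k')$ have mean $1/\alpha^\theta$, so the law of large numbers gives
$$n\sum_{k>k_0}\omega_k\to0\quad\text{in probability}. \tag{6}$$
Thus, with probability tending to one, no sampled record has an outer label above $k_0$. For the untruncated priors, put $K_n=\infty$.

**Proposition B.2.** *Let $0<\epsilon<1-\gamma$. In each setting of Theorem 3.1, with probability at least $1-\tau L/K_n-o(1)$, there is a box such that*
$$Q(\mathcal B)\ge e^{-L^{\gamma+\epsilon}}\qquad\text{and}\qquad\sum_{k_0<k\le L^3}\Lambda_k(x)\ge\frac12\quad\text{for all }x\in\mathcal B .$$

*Proof.* Let $\eta\in(0,1/10)$ be small. In each model, we construct a box and an index $k^*\in(k_0,L^3]$ such that, uniformly on the box,
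$$p_{k^*}\ge e^{-AL^2},\qquad\sum_{k\le k_0}p_k=o(p_{k^*}). \tag{7}$$

**Step 1 (The EDPM).** Let $N=\min(K_n,\lceil L^{1+\eta}\rceil)$, and let $k^*$ maximize $\sigma_k$ over $k\le N$. This index is uniform on $\{1,\dots,N\}$, so it exceeds $k_0$ with probability at least $1-\tau L/K_n-o(1)$.

The tail of $\sigma_k$ is asymptotic to a multiple of $u^{-2a}$. By the Poisson limit for extremes, the two largest values divided by $N^{\delta}$ converge jointly in law to positive, almost surely distinct limits. Hence, with probability tending to one,
$$L^{\delta-\eta}\le\sigma_{k^*}\le L^{\delta+2\eta},\qquad\sigma_k\le\frac{\sigma_{k^*}}{1+L^{-\eta}}\quad(k\le N,\ k\ne k^*).$$

Take $I_V=[0,1]$ and $I_M=[m_0,m_0+1]$, with $m_0=L^{1/2+\delta+4\eta}$. On this box, $u=m/\sigma_{k^*}$ lies in $[L^{1/2+2\eta},2L^{1/2+5\eta}]$. For $k\le N$, the mediator residual is within $A\log L$ of $m/\sigma_k$. The other residuals of cluster $(k^*,1)$ are at most $A\log L$ in absolute value. When $k^*>k_0$, (3) gives, for large $n$,
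$$p_{k^*}\ge\exp\{-AN-\tfrac12(u+A\log L)^2\},$$
$$\sum_{k\le k_0}p_k\le A\exp\{-\tfrac12(u+uL^{-\eta}-A\log L)^2\}.$$
The logarithm of the ratio of the first bound to the second is eventually at least
$$\tfrac12u^2L^{-\eta}-AN\ge\tfrac12L^{1+3\eta}-AL^{1+\eta}\to\infty .$$
Since $u^2\le4L^2$, this proves (7).

**Step 2 (The DPM).** Put $t=L^{\delta+2\eta}$ and $v_0=t\sqrt L$. For small $\eta$, we have $Lt^{-2a}=L^{\delta-4a\eta}\to\infty$. With probability tending to one, some $k\in(k_0,2k_0]$ therefore has $s_{k1}\ge t$ and $|b_k|\le1$. Let $k^*$ be the first such index.

Let $x_0=(b_{k^*}v_0,v_0,0)$, and take the box whose intervals start at the first two coordinates of $x_0$. The mediator residual of cluster $k^*$ has the same value at $x_0$ as at $0$. By Lemma A.1(i), all residuals of this cluster on the box are at most $\sqrt L+A\log L$ in absolute value. Thus $p_{k^*}\ge e^{-AL}$.

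Call $k\le k_0$ a *competitor* if $s_{k1}\ge tL^{-\eta}$ and its mediator residual at $(x_0,1)$ is at most $L^{1/2+\eta}$ in absolute value. The blocks of these clusters are independent of $x_0$. Given $x_0$ and $\sigma_k$, the mediator residual is normal with standard deviation $\gtrsim v_0$, by (2). The expected number of competitors is therefore at most
$$\kappa L\,(L^\eta/t)^{2a}\,(L^\eta/t)=\kappa L^{-\eta(2a+1)}\to0 .$$

If there are no competitors, each cluster $k\le k_0$ has a confounder or mediator residual of absolute value at least $L^{1/2+\eta}-A\log L$ throughout the box. By (3), $\sum_{k\le k_0}p_k\le A\exp(-L^{1+2\eta}/8)$ for large $n$. This proves (7).

**Step 3 (Conclusion).** By (3), $\sum_{k>L^3}p_k\le Ae^{-L^3/\kappa}$. With (7), this proves the bound on $\sum\Lambda_k$.

In both constructions, the intervals lie in $[-R,R]$ with $R=L^{1/2+\delta+5\eta}$. By (1), we can choose $\eta$ so that
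$$(\lambda+\eta)(1/2+\delta+5\eta)<\gamma+\epsilon<1.$$
Lemma B.1 then gives the bound on $Q(\mathcal B)$. Its truncation condition holds because $D=o(L)$. ∎

### B.3 Proof of Theorem 3.1

Let $0<\epsilon<1-\gamma$. It suffices to prove the theorem with $2\epsilon$ in place of $\epsilon$.

**Step 1 (An influential intercept).** Let $\vartheta_k$ be the outcome intercept of outer cluster $k$. With all other parameters fixed, $\chi_{10}$ is affine in $\vartheta_k$ with slope $\int\Lambda_k\,dQ$. The mean $\chi_{zz}$ is affine with slope $P^z(\text{outer label}=k)$, which is at most $A\omega_k^{1/2}$ by (4). So $T$ is affine in $\vartheta_k$, with a slope $G_k$ that involves no outcome parameter.

Given all other parameters, $\vartheta_k$ is normal. Its standard deviation $\varsigma_k$ is a fixed multiple of the outcome standard deviation, so $\varsigma_k\ge1/(A\log L)$ for $k\le L^3$. Define
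$$S_n=\max_{k_0<k\le L^3}|G_k|\,\varsigma_k,$$
with $G_k=0$ for clusters removed by truncation. Let $\hat k$ be the first maximizer. By Proposition B.2 and (6), with probability at least $1-\tau L/K_n-o(1)$,
$$S_n\ge\frac1{A\log L}\Big(\frac{e^{-L^{\gamma+\epsilon}}}{2L^3}-\frac A{\sqrt n}\Big)\ge e^{-2L^{\gamma+\epsilon}}. \tag{8}$$

**Step 2 (The sample does not reveal it).** Generate the sample from its cluster labels and independent noise variables. Include among the latter the variables used for missingness and for randomizing the estimator. Let $E_n$ be the event that $S_n\ge e^{-2L^{\gamma+\epsilon}}$ and no outer label exceeds $k_0$. Neither $E_n$ nor $\hat k$ depends on any outcome intercept.

On $E_n\cap\{\hat k=k\}$, condition on the labels, the noise and every parameter except $\vartheta_k$. This fixes the data, the law of $(X,Z)$ and hence $\hat T_n$. The target $T(P)$ remains normal with standard deviation $S_n$. It falls in the interval $\hat T_n\pm e^{-L^{\gamma+2\epsilon}}$ with conditional probability at most $e^{-L^{\gamma+2\epsilon}}/S_n$. Summing over $k$ and using (6) and (8),
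$$\mathbb P\big(|\hat T_n-T(P)|\le e^{-L^{\gamma+2\epsilon}}\big)\le\mathbb P(E_n^c)+e^{2L^{\gamma+\epsilon}-L^{\gamma+2\epsilon}}\le\frac{\tau L}{K_n}+o(1).$$
The bound is uniform in $\hat T_n$. Taking $K_n=\infty$ proves (a). Since $L/K_n$ is bounded in (b), letting $\tau\downarrow\alpha^\theta$ proves (b). ∎

### B.4 Proof of Corollary 3.2

(a) Fix $0<\epsilon<1-\gamma$. At every law where $\hat T_n$ has a polynomial rate, the sampling probability of $|\hat T_n-T(P)|\le e^{-L^{\gamma+\epsilon}}$ tends to one. By Fatou's lemma and Theorem 3.1(a), these laws form a null set.

(b) By (6), with probability tending to one, the box of Proposition B.2 satisfies
$$P(X\in\mathcal B,Z=1)\le2\sum_{k>k_0}\omega_k\le1/n.$$
Hölder's inequality then gives
$$e^{-L^{\gamma+\epsilon}}\le Q(\mathcal B)\le\{E_P[ZW^r]\}^{1/r}\,n^{-(1-1/r)}.$$
So $E_P[ZW^r]$, which does not depend on $n$, exceeds a diverging sequence with probability tending to one. It is therefore almost surely infinite. Apply this to a sequence $r\downarrow1$. ∎

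## C Proof of the Upper Bound

We show that gaps in the observed density carry no more cross-world mass than Section B found, up to the stated accuracy.

### C.1 Two Supplementary Lemmas

For a scale $B\ge1$ and the continuous covariates $c_i$, define
$$d_i=\max(1,|c_i|/\sqrt B),\qquad d_*=\max_id_i,\qquad d=\prod_id_i,\qquad\Gamma_B(c)=d_*\,d^{-a_c/a}.$$
When $p_2=0$, put $d_*=d=1$. Since $a_c\ge a$, the last expression is nonincreasing in each $d_i$. Hence $\Gamma_D\le\Gamma_B\le1$ for $D\le B$.

**Lemma C.1 (Range of the leading clusters).** *Fix $\eta>0$. Almost surely, for all $D\ge2$, if $k+j\le D$ and $|\zeta_{kj}(x,z)|\le\sqrt D$, then*
$$|x|\le AD^{1/\lambda+\eta}\,\Gamma_D(c).$$

*Proof.* By (2) and Lemma A.1(i), the response in each non-outcome block satisfies $|y|\le A\bar\sigma(\log D)\max(|h|,\sqrt D)$. Compute $d_*$ and $d$ at scale $D$. Applying the bound to the covariates, and then to $v$ and $m$, gives
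$$d\le A(\log D)^{p_2}\prod_i\bar t_{kji},\qquad|x|\le A(\log D)^2\,\bar\sigma_k\bar s_{kj}\,d_*\sqrt D .$$
Lemma A.1(iii), with $\eta/2$ in place of $\eta$, gives
$$\bar\sigma_k\bar s_{kj}\le AD^{\nu/(2a)+\eta/2}\Big(\prod_i\bar t_{kji}\Big)^{-a_c/a}.$$
Combine these inequalities, using $1/2+\nu/(2a)=1/\lambda$. ∎

**Lemma C.2 (Probability that a block reaches a point).** *For a block of shape $s$, a fixed pair $(y,h)$ and $B\ge1$, put $u_0=\max(1,|h|/\sqrt B)$ and $u_1=\max(u_0,|y|/\sqrt B)$. Then*
$$\Pi(|\zeta|\le\sqrt B)\gtrsim u_0^{2s-1}u_1^{-2s}.$$

*Proof.* We have $|y-\beta_0^\top h|\le\kappa_0u_1\sqrt B$ for a constant $\kappa_0\ge1$. The event $\sigma\ge2\kappa_0u_1/u_0$ has probability $\gtrsim(u_0/u_1)^{2s}$. Given such a $\sigma$, the variable $\zeta/\sqrt B$ is normal. Its mean is at most $u_0/2$ in absolute value, and its standard deviation is $\asymp|h|/\sqrt B$.

If $u_0=1$, it lies in $[-1,1]$ with probability $\gtrsim1$. If $u_0>1$, its standard deviation is $\asymp u_0$, so its density on $[-1,1]$ is $\gtrsim1/u_0$. ∎

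### C.2 Overlap Under the Prior

**Proposition C.3.** *Let $0<\epsilon<\gamma$. Almost surely, for all large integers $B$,*
$$Q\{x:p(x,1)<e^{-AB}\}\le\exp(-B^{\gamma-\epsilon}).$$

*Proof.* By (1), we can choose $\eta\in(0,1)$ with
$$(\gamma-\epsilon/2)(1/\lambda+\eta)<1/2+(1-\eta)\delta .$$
Define the deterministic region
$$\mathcal R=\{x:|x|\le B^{1/2+(1-\eta)\delta}\,\Gamma_B(c)\}.$$

**Step 1 (Mass outside the region).** Put $D=B^{\gamma-\epsilon/2}$. By Lemma C.1, for large $B$ a record lies in $\mathcal R$ unless its label has $\ell>D$ or one of its standard normal residuals exceeds $\sqrt D$ in absolute value. Hence $P(X\notin\mathcal R)\le Ae^{-D/\kappa}$.

Membership in $\mathcal R$ is the conjunction of a condition on $(v,c)$ and a condition on $(m,c)$. These pairs have their $P^1$ and $P^0$ laws under $Q$. By (4), for large $B$,
$$Q(\mathcal R^c)\le P^1(X\notin\mathcal R)+P^0(X\notin\mathcal R)\le Ae^{-D/\kappa}\le\exp(-B^{\gamma-\epsilon}).$$

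**Step 2 (Covering one point).** Fix $x\in\mathcal R$. Say that a block *reaches* $x$ if its residual at $(x,1)$ is at most $\sqrt B$ in absolute value. Let $\pi_1$ be the probability that a mediator block reaches $x$. Let $\pi_2$ be the probability that the confounder and covariate blocks of one cluster all do. Put
$$u_v=\max(d_*,|v|/\sqrt B),\qquad u=\max(1,|x|/\sqrt B).$$
Lemma C.2 gives
$$\pi_1\gtrsim u_v^{2a-1}u^{-2a},\qquad\pi_2\gtrsim d_*^{2a-1}u_v^{-2a}d^{-2a_c}.$$
Since $a\ge1/2$ and $1\le u_v\le u$,
$$\pi_1\gtrsim u^{-2a},\qquad\pi_1\pi_2\gtrsim d_*^{2a-1}u^{-2a-1}d^{-2a_c}.$$

If $u=1$, both probabilities are bounded below by a constant. Otherwise $u\le B^{(1-\eta)\delta}d_*d^{-a_c/a}$, and so
$$\pi_1\gtrsim B^{-(1-\eta)2a\delta},\qquad\pi_1\pi_2\gtrsim B^{-(1-\eta)(2a+1)\delta}\,d_*^{-2}d^{a_c/a}.$$
Here $d_*^{-2}d^{a_c/a}\ge1$ because $a_c\ge2a$. In both models, $2a\delta\le1$ and $(2a+1)\delta\le\nu$. Thus, uniformly over $\mathcal R$,
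$$\pi_1\gtrsim B^{-(1-\eta)},\qquad\pi_1\pi_2\gtrsim B^{-\nu(1-\eta)}. \tag{9}$$

For each $k\le B$, consider the event that some $j\le B^{\nu-1}$ has $|\zeta_{kj}(x,1)|\le\sqrt B$. These events are independent over $k$. By (9), each has probability
$$\pi_1\{1-(1-\pi_2)^{B^{\nu-1}}\}\ge\tfrac12\pi_1\min(1,B^{\nu-1}\pi_2)\gtrsim B^{-1+\eta}.$$
The probability that none occurs is at most $\exp(-B^\eta/\kappa)$.

**Step 3 (Covering the region).** For each value of the binary covariates, choose one point of $\mathcal R$ from every unit grid cube that meets it. There are at most $\kappa B^\kappa$ chosen points. By Step 2 and Borel–Cantelli, almost surely for all large $B$, each chosen point has a cluster with $k,j\le B$ and $|\zeta_{kj}|\le\sqrt B$.

Within a cube, the residuals of that cluster change by at most $A\log B$, which is eventually below $\sqrt B$. By (3), $p(x,1)\ge e^{-AB}$ throughout $\mathcal R$. Step 1 completes the proof. ∎

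### C.3 Proof of Theorem 3.3

We no longer condition on the concentrations. Primes denote quantities computed from $P'$. Under $\mathbb P$, the pairs $(P,\text{data})$ and $(P',\text{data})$ have the same law. In particular $P'\sim\Pi$, so Lemma A.1(iv) and (v) apply to both draws. In this proof $A$ may depend on both, and is $O_{\mathbb P}(1)$. Put $\Delta=\|P-P'\|_1$.

**Step 1 (Density estimation).** Keep only the clusters with $\ell\le L^2$ and renormalize. By Lemma A.1, with probability tending to one this changes $P$ by at most $1/n$ in $L^1$. With the same probability, all retained coefficients, standard deviations and inverse standard deviations are at most $n$ in absolute value.

On that parameter range, the derivative of a cluster density in any parameter has $L^1$ norm at most $n^\kappa$. Round the $O(L^4)$ parameters and weights to a sufficiently fine grid whose mesh is a power of $1/n$. This gives a deterministic family of at most $e^{\kappa L^5}$ laws that, with probability tending to one, contains a law within $2/n$ of $P$.

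By Assumption 2, the $L^1$ distance between two observed-data laws is at most the full-data distance, and at least a fixed multiple of it. We apply the minimum distance estimator of Yatracos (1985) to the observed-data densities $f_1,\dots,f_N$ of the family. For a true density $f$ and empirical measure $\mathbb P_n$, it satisfies
$$\|\hat f-f\|_1\le3\min_i\|f_i-f\|_1+4\max_{i,i'}\Big|\mathbb P_n(f_i>f_{i'})-\int_{f_i>f_{i'}}f\Big|$$
(Devroye and Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, the selected law is within $O_{\mathbb P}(L^{5/2}/\sqrt n)$ of $P$. By the equality of joint laws, the same bound holds for its distance to $P'$. Therefore
$$\Delta=O_{\mathbb P}(L^{5/2}/\sqrt n). \tag{10}$$

**Step 2 (Stability of the counterfactual laws).** Let $\Delta_z(c)$ be the $L^1$ distance between the conditional laws of $(Y,M,V)$ given $(z,c)$ under $P$ and $P'$. The triangle inequality gives $\int\Delta_ze_z\,dP_C\le2\Delta$. By Hölder's inequality and the moments of $1/e_z$, for every $\eta\in(0,1)$,
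$$\int\Delta_z^{1-\eta}\,dP_C\le A\Delta^{1-\eta}. \tag{11}$$

To compare $Q(\cdot\mid c)$ and $Q'(\cdot\mid c)$, replace one arm at a time. When replacing arm $z$, generate the cross-world variables in the following order. First draw $(V_z,M_z)$. Next draw the other arm's normal score from
$$N\big(\rho\,\Phi^{-1}(F_z(V_z)),\,1-\rho^2\big).$$
Finally, generate the other arm's variables from that score.

The replacement changes the first draw by at most $\Delta_z(c)$ in $L^1$, and leaves the last kernel unchanged. It changes the middle draw by at most
$$\kappa\,E\min\big\{1,\,|\Phi^{-1}(F_z(V_z))-\Phi^{-1}(F_z'(V_z))|\big\}.$$
Here $U=F_z(V_z)$ is uniform, and the two distribution functions differ by at most $\Delta_z(c)$. The derivative of $\Phi^{-1}$ at $u$ is at most $\kappa/\min(u,1-u)$. The last display is therefore at most
$$\kappa\,E\min\Big\{1,\frac{\Delta_z(c)}{\min(U,1-U)}\Big\}\le\kappa\,\Delta_z(c)^{1-\eta}.$$

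Integrating over $c$ and using (11),
$$\|Q-Q'\|_1+\|P^z-P'^z\|_1\le A\Delta^{1-\eta}.$$
By Lemma A.1, $Y$ has all moments under $P^z$ and $P'^z$, and $\mu'$ has all moments under $Q$ and $Q'$. Since $\eta$ is arbitrary, another use of Hölder's inequality gives, for every $\eta\in(0,1)$,
$$|\chi_{zz}(P)-\chi_{zz}(P')|\le A\Delta^{1-\eta},\qquad
|\chi_{10}(P)-\chi_{10}(P')|\le\int|\mu-\mu'|\,dQ+A\Delta^{1-\eta}. \tag{12}$$
With (10), the first inequality proves the assertion about the ATE.

**Step 3 (The outcome regression).** Abbreviate $p=p(\cdot,1)$ and $p'=p'(\cdot,1)$. Then
$$p\,|\mu-\mu'|\le|p\mu-p'\mu'|+|\mu'|\,|p-p'|. \tag{13}$$
We have $\|p-p'\|_1\le\Delta$, and Hölder's inequality gives
$$\|p\mu-p'\mu'\|_1\le\int|y|\,d|P-P'|\le A\Delta^{1-\eta}.$$
Both differences are $A$-Lipschitz by Lemma A.1(v). An $A$-Lipschitz function $h$ on $\mathbb R^r$ satisfies $\|h\|_\infty^{r+1}\lesssim A^r\|h\|_1$. So both differences are uniformly at most $A\Delta^{1/\kappa}$.

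Take $B=\lceil L^{1-\eta}\rceil$ with $\eta<\gamma$. Use (13) where $p\ge e^{-AB}$, and use Cauchy–Schwarz and Proposition C.3 elsewhere. With probability tending to one,
$$\int|\mu-\mu'|\,dQ\le Ae^{AB}\Delta^{1/\kappa}+A\exp(-B^{\gamma-\eta}/2).$$
By (10), the first term is polynomially small in $n$. Choose $\eta$ with $(1-\eta)(\gamma-\eta)>\gamma-\epsilon$, and apply (12). ∎

**Remark C.1 (Independent coefficient priors).** Section 5 of Zhang and Daniels describes regression coefficients that are normal independently of the variances, with $a=1/2$. For the EDPM, Theorems 3.1 and 3.3 also hold for blocks of this type, under the same shape conditions. The value $a=1/2$ gives $\gamma=3/5$.

To verify this, put $\xi=(\beta-\beta_0)/\sigma$. Both $|\beta|$ and $1/\sigma$ are at most $A\sqrt{\log\ell}$, so Lemma A.1 is unchanged. In Section B.3, $\varsigma_k$ becomes a positive constant. The only other use of conjugacy for the EDPM is Lemma C.2. There, the event $\{|\beta-\beta_0|\le1,\ \sigma\ge\kappa u_1\}$ gives a lower bound of order $u_1^{-2s}$. Hence $\pi_1\gtrsim u^{-2a}$ and $\pi_1\pi_2\gtrsim u^{-4a}d^{-2a_c}$. These bounds imply (9), because $d_*^{-4a}d^{2a_c}\ge1$.

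## D Proof of Theorem 3.4

**Step 1 (A bounded weight).** Let $G(x)=g(m)g(v)\prod_ig(c_i)$, with the product taken over the continuous covariates. First consider the density $p(x,z)$ of the original mixture, which is bounded by (3).

Since $a\ge1/2$, we have $\lambda\ge2/5$. Apply Lemma C.1 with $D=|x|^{3/8}$ and $\eta=1/10$, so that $\frac38(1/\lambda+\eta)<1$. For large $|x|$, every cluster then has $\ell>D$ or $|\zeta_{kj}(x,z)|>\sqrt D$. By (3),
$$p(x,z)\le A\exp(-|x|^{3/8}/\kappa)\le A\,G(x).$$

The extra cluster contributes a positive multiple of $G$. The modified density $p^\dagger$ therefore satisfies
$$A^{-1}G(x)\le p^\dagger(x,z)\le A\,G(x).$$
It follows that, for all values of the arguments,
$$p^\dagger(c)\le A\prod_ig(c_i),\qquad p^\dagger(v\mid1,c)\le Ag(v),\qquad p^\dagger(m\mid v_0,0,c)\le Ag(m).$$
By the construction of the cross-world law, $q^\dagger(x)\le AG(x)\le Ap^\dagger(x,1)$. Hence $W$ is bounded.

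**Step 2 (The posterior rate).** Now let $P$ and $P'$ be the truth and a posterior draw under $\Pi^\dagger$. Lemma A.1(iv) still holds, because $g$ has all moments and the propensity is bounded away from zero. The growth bound on $\mu$ also holds, because the new regression is a pointwise convex combination of the old one and an affine function.

Steps 1 and 2 of Section C.3 therefore apply, with one more weight and one more block in the grid. They give (10) and (12). Finally, boundedness of $W$, inequality (13) and Hölder's inequality give
$$\int|\mu-\mu'|\,dQ\le A\int|\mu-\mu'|\,p(x,1)\,dx\le A\Delta^{1-\eta}.$$
Taking $\eta$ small and using (10) and (12) completes the proof. ∎
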